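# A Sharp Termination Threshold for LA-ReduNet via a Trace-Normalized Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

LA-ReduNet is a white-box network that rotates each of $m$ unit features in $\mathbb R^n$ until all tangential update directions have norm at most $\tau$. Huang, Yan, Dai and Tang proved that this construction terminates for small steps when $\tau>2n\sqrt{(n+1)/m}$. However, once $(n+1)\epsilon^2\ge2$, where $\epsilon$ is the coding precision, no feature ever moves under such a threshold. We determine the threshold that is actually needed. For fixed precision and step-expansion factor, large $n$ and large $m/n^2$, it has order

$$\frac{n^2}{m\log n}\Big(\frac1{\log n}+t_0\Big),$$

where $t_0$ is the base step size. Above a constant multiple of this value, the unmodified algorithm terminates on every input. Below another constant multiple, it runs forever on some input. The sufficient condition is explicit, holds for all $n\ge2$ and $m$, and contains the earlier theorem. We also give corrected layer operators, with unchanged storage, for which every positive threshold is admissible.

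## 1. Introduction

White-box networks derive their layers from an optimization algorithm, so their depth can be studied mathematically. A leading example is ReduNet [1], which unfolds gradient ascent on the maximal coding rate reduction (MCR²) objective [2]. Each iteration creates a layer whose operators must be stored. A termination guarantee is therefore a bound on the size of the model.

Two lines of work are relevant here. The first studies the objective. Wang et al. described the landscape of a Frobenius-regularized MCR² problem [3], and Wang, Chen, Liu and Jiang proved an error bound and local linear convergence for it [4]. The second line changes the network. AR-ReduNet [5] inserts a data-dependent parameter $\alpha$ into each coding rate. LA-ReduNet [6] adds normalized geodesic steps and leaves a feature in place when its update direction is small.

The results of [3, 4] do not apply to LA-ReduNet. Its direction is computed with $\alpha$ frozen, although $\alpha$ changes from layer to layer, so the direction differs from the gradient of the objective. To our knowledge, the only termination result is Theorem 1 of [6], which absorbs this difference into a lower bound on $\tau$. That theorem leaves open how small $\tau$ can be, and whether any lower bound is needed.

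This paper makes three contributions.

1. Finite termination is proved under much weaker conditions (Theorem 1). The required threshold drops from order $n^{3/2}/\sqrt m$ to order $\min\{n^2/(m\log^2n),\,n/(\sqrt m\log n)\}$. For $k$ classes, the smoothness constant drops from order $kn^4/\epsilon^4$ to order $n^2/(m\epsilon^2\log n)$.
2. Both orders are shown to be optimal for large $n$ and $m/n^2$ (Theorem 2). In particular, small steps cannot remove the threshold. This obstruction also occurs at the dimension $512$ and precision $0.3$ used in [6].
3. A correction of the stored operators gives termination for every $\tau>0$ (Corollary 1).

Section 2 recalls the algorithm, and Section 3 presents the results. Section 4 evaluates the constants, and Section 5 discusses the scope of the results. The supporting proofs are in the appendices.

## 2. Preliminaries

Throughout, $n\ge2$, $0<\epsilon<1$, and logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e_1,\dots,e_n$ are the coordinate vectors.

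### 2.1. The Adaptive MCR² Objective

An *input* is a matrix $Z=[z_1,\dots,z_m]\in\mathcal M=(\mathbb S^{n-1})^m$ whose columns are divided into $k$ nonempty classes. Let $Z_j$ contain the $m_j$ columns of class $j$, and put $Z_0=Z$ and $m_0=m$. The matrices

$$S_j=\frac n{m_j}Z_jZ_j^{\rm T},\qquad j=0,\dots,k,$$

are positive semidefinite with trace $n$. For every such matrix $S$, there is a unique $\alpha=\alpha(S)\in[0,1]$ with $\det(\alpha I+S)=1$ [5, Section 4.1]. As in the analysis of [6], this root is taken to be exact. Write

$$A=\alpha I+S,\qquad B=\epsilon^2\alpha I+S,\qquad T=\operatorname{tr}A^{-1}.$$

A subscript $j$ on these quantities means evaluation at $S_j$. We have $0\prec\epsilon^2A\preceq B\preceq A$, and $T\ge n$ by the arithmetic–geometric mean inequality. By the implicit function theorem, $\alpha$ is smooth and, as noted in [6],

$$\alpha'=-\operatorname{tr}(A^{-1}S')/T.\tag{1}$$

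In particular, $\alpha$ is $1$-Lipschitz in the spectral norm. The objective of [5, 6] is

$$F(Z)=\frac12\log\det B_0-\sum_{j=1}^k\frac{m_j}{2m}\log\det B_j .$$

### 2.2. LA-ReduNet and Its Known Termination Guarantee

For a sample $i$ of class $j$, let

$$g_i=\frac nm(B_0^{-1}-B_j^{-1})z_i,\qquad g_{{\rm T},i}=g_i-(g_i^{\rm T}z_i)z_i .\tag{2}$$

Fix $\tau,t_0>0$ and $\beta\ge0$. Sample $i$ is *active* if $\|g_{{\rm T},i}\|>\tau$. One iteration moves all active samples simultaneously by

$$z_i\leftarrow\cos\theta_i\,z_i+\sin\theta_i\frac{g_{{\rm T},i}}{\|g_{{\rm T},i}\|},\qquad 
\tan\frac{\theta_i}2=t_0\Big(1+\beta\Big(1-\frac{|g_i^{\rm T}z_i|}{\|g_i\|}\Big)\Big),\tag{3}$$

with $\theta_i\in(0,\pi)$, and leaves the others in place. The algorithm *terminates* when no sample is active. For a tangent vector $\xi=[\xi_1,\dots,\xi_m]$, let $\operatorname{Geo}(Z,\xi)$ be obtained by rotating each $z_i$ toward $\xi_i$ through the angle $\|\xi_i\|$.

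Put $\bar\theta=\arctan(t_0(1+\beta))$ and $C_\alpha=2n\sqrt{(n+1)/m}$. Theorem 1 of [6] states that if $\tau>C_\alpha+L_{\rm s}\bar\theta$, then the algorithm terminates within

$$\left\lceil\frac{\max F-F(Z^{(0)})}{2\arctan(t_0)\,(\tau-C_\alpha-L_{\rm s}\bar\theta)}\right\rceil\tag{4}$$

iterations. Here $L_{\rm s}$ is an explicit constant larger than $2(k+1)(m+1)n^2(n+1)^2/(m\epsilon^4)$.

## 3. The Termination Threshold of LA-ReduNet

### 3.1. Trace-Normalized Potential and Finite Termination

The mean eigenvalue of $B$ is $1+\epsilon^2\alpha$. Dividing $B$ by this number cancels the leading effect of a change in $\alpha$. To treat the original and the normalized objectives together, define, for $r\in\{0,1\}$,

$$f_r(S)=\log\det B-rn\log(1+\epsilon^2\alpha),\qquad F_r(Z)=\frac12f_r(S_0)-\sum_{j=1}^k\frac{m_j}{2m}f_r(S_j).$$

Thus $F_0=F$, while $F_1$ is used only in the analysis. For a sample $i$ of class $j$, set

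$$\rho_r=\frac{\epsilon^2}{T}\Big(\operatorname{tr}B^{-1}-\frac{rn}{1+\epsilon^2\alpha}\Big),\qquad H_r(S)=B^{-1}-\rho_rA^{-1},$$

$$\tilde g_i^{(r)}=\frac nm\big(H_r(S_0)-H_r(S_j)\big)z_i .$$

Let $\kappa>1$ solve $\kappa\log\kappa-\kappa+1=n$. Then $\kappa\le2n$ and $\kappa\sim n/\log n$. With $\chi(x)=\min\{x,2\sqrt x\}$, define

$$K_0=\kappa,\qquad K_1=\min\Big\{\kappa,\,3+\frac{\kappa^2}{n+\kappa}\Big\},\qquad 
\tau_r=\chi\Big(\frac{nK_r}m\Big),\qquad L=\frac{20n\kappa}{m\epsilon^2}.$$

Note that $K_1\sim n/\log^2n$.

**Proposition 1.** *For $r\in\{0,1\}$, every $Z\in\mathcal M$ and every tangent vector $\xi$,*

$$F_r(\operatorname{Geo}(Z,\xi))-F_r(Z)\ge\sum_i\langle\tilde g_i^{(r)},\xi_i\rangle-\frac L2\|\xi\|_F^2,\tag{5}$$

*where the sum is the derivative of $F_r$ along $\xi$. Moreover, for every $i$,*

$$\|\tilde g_i^{(r)}-g_i\|\le\tau_r,\qquad \|g_i\|\le\chi\Big(\frac{n\kappa}{m\epsilon^2}\Big).\tag{6}$$

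The proof is in Appendices A and B. Combining this proposition with the counting argument of [6] gives the first main result.

**Theorem 1.** *Let $r\in\{0,1\}$ and suppose that*

$$\tau>\tau_r+L\bar\theta .$$

*Put $\delta_r=2\arctan(t_0)(\tau-\tau_r-L\bar\theta)$, and let $\mathcal I_\ell$ be the active set at iteration $\ell$. Then, for every input $Z^{(0)}$,*

$$\sum_{\ell\ge0}|\mathcal I_\ell|\le\frac{\max F_r-F_r(Z^{(0)})}{\delta_r}\le\frac{n\log(1+\epsilon^{-2})}{\delta_r}.\tag{7}$$

*In particular, the algorithm terminates within this number of iterations.*

*Proof.* Take $\xi_i=\theta_ig_{{\rm T},i}/\|g_{{\rm T},i}\|$ for $i\in\mathcal I_\ell$, and $\xi_i=0$ otherwise. Since $2\arctan t_0\le\theta_i\le2\bar\theta$, inequalities (5) and (6) give

$$F_r(Z^{(\ell+1)})-F_r(Z^{(\ell)})\ge\sum_{i\in\mathcal I_\ell}\theta_i\Big(\|g_{{\rm T},i}\|-\tau_r-\frac L2\theta_i\Big)\ge|\mathcal I_\ell|\,\delta_r .$$

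Summing over $\ell$ proves the first bound. From $\epsilon^2A\preceq B\preceq A$ and $\det A=1$, we obtain $-n\log(1+\epsilon^{-2})\le f_r\le0$. Hence $|F_r|\le\frac n2\log(1+\epsilon^{-2})$, which proves the second bound. ∎

Since $\kappa\le2n$, we always have $\tau_1\le\tau_0<C_\alpha$ and $L<L_{\rm s}$. The case $r=0$ therefore contains Theorem 1 of [6] and improves (4). The case $r=1$ lowers the threshold further.

By (6), we also have $\|g_i\|\le2n\sqrt{2/(m\epsilon^2)}$, which is at most $C_\alpha$ when $(n+1)\epsilon^2\ge2$. In that range, the hypothesis $\tau>C_\alpha$ makes every sample inactive from the start. For $\epsilon=0.3$, this happens for all $n\ge22$.

### 3.2. Non-Termination and Sharpness

Each term of $\tau_1+L\bar\theta$ corresponds to a way in which the algorithm can fail. The second term reflects the familiar overshoot of normalized steps.

**Proposition 2.** *Fix $\epsilon$. There is $N$ such that the following holds for $n\ge N$, $m\ge Nn^2$ and $t_0(1+\beta)\le1$. If*

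$$\tau<\frac{n^2t_0}{6m\epsilon^2\log n},$$

*then some two-class input generates an orbit of period two.*

The first term reflects the freezing of $\alpha$, which can make features circulate forever under arbitrarily small steps.

**Proposition 3.** *Fix $\epsilon$ and $\beta$. There are $c,N>0$ such that the algorithm fails to terminate on some two-class input whenever*

$$0<\tau\le c\,\Gamma,\qquad0<t_0\le c\,\tau/\Gamma,\tag{8}$$

*in each of the following settings:*

*(a) $n\ge N$, $m\ge Nn^2$ and $\Gamma=n^2/(m\log^2n)$;*

*(b) $\epsilon=0.3$, $(n,m)=(32n',m'n')$ with integers $n'\ge1$ and $m'\ge N$, and $\Gamma=n/m$.*

Proposition 2 is proved in Appendix C, and Proposition 3 in Appendices D–F. Their ranges of step sizes overlap, which yields the second main result.

**Theorem 2.** *Fix $\epsilon$ and $\beta$. There are $c_1,c_2,N>0$ with the following property. Let $n\ge N$, $m\ge Nn^2$, $0<t_0\le1/(1+\beta)$ and*

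$$\tau^*=\frac{n^2}{m\log n}\Big(\frac1{\log n}+t_0\Big).$$

*If $\tau\ge c_2\tau^*$, the algorithm terminates on every input, with any number of classes. If $0<\tau\le c_1\tau^*$, it runs forever on some two-class input.*

*Proof.* The first claim follows from Theorem 1 with $r=1$, because $\tau_1=O(n^2/(m\log^2n))$ and $L\bar\theta=O(n^2t_0/(m\log n))$.

For the second, take $c$ and $\Gamma$ from Proposition 3(a). Put $c_1=\min\{1/12,c/2\}$ and $x=\tau/\Gamma$, so that $x\le c_1(1+t_0\log n)$. If $6x<t_0\log n$, Proposition 2 applies. Otherwise $x\le c_1+x/2$, and hence $x\le c$. In this case, $t_0\le6x/\log n\le cx$ once $N$ is large, so (8) holds. ∎

### 3.3. Corrected Layer Operators

By Proposition 3, admitting every threshold requires a change to the layers. It suffices to store $\frac nmH_0(S_j)$ in place of $\frac nmB_j^{-1}$ for $j=0,\dots,k$. Each layer still contains $k+1$ matrices of size $n\times n$.

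**Corollary 1.** *Replace $g_i$ by $\tilde g_i^{(0)}$ in (2) and (3). For every $\tau>0$ and $\bar\theta<\tau/L$, the resulting algorithm terminates after at most*

$$\frac{n\log(1+\epsilon^{-2})}{2\arctan(t_0)(\tau-L\bar\theta)}$$

*sample updates. At termination, every column of the Riemannian gradient of $F$ has norm at most $\tau$.*

*Proof.* By Proposition 1, the new tangential directions are the columns of this gradient. The proof of Theorem 1 applies with $r=0$ and with $\tau_0$ replaced by zero. ∎

## 4. Numerical Comparison

The table gives rounded values of the constants for the data sizes in [6], with $n=512$ and $\epsilon=0.3$. Here $\kappa\approx131.7$ and $K_1\approx29.9$. The entries are evaluations of the formulas above, not simulations.

| Dataset | $m$ | $k$ | $C_\alpha$ in [6] | $\tau_1$ | $L_{\rm s}$ in [6] | $L$ |
|---|---|---|---|---|---|---|
| CIFAR-10 | 50000 | 10 | 104 | 0.31 | $1.9\times10^{14}$ | 300 |
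| CIFAR-100 | 50000 | 100 | 104 | 0.31 | $1.7\times10^{15}$ | 300 |
| CINIC-10 | 90000 | 10 | 77 | 0.17 | $1.9\times10^{14}$ | 166 |

The experimental choice $\tau=10^{-8}$, $t_0=0.05$ of [6] remains outside the sufficient condition.

## 5. Conclusions and Discussions

We have extended the termination guarantee of LA-ReduNet to smaller thresholds and larger steps, and shown that the new range is optimal up to constants for large $n$ and $m/n^2$. The threshold that persists as $t_0\to0$ is caused by freezing $\alpha$, and corrected operators remove it.

The lower bounds are worst-case statements. They use specially constructed inputs, with unbalanced classes in Proposition 3, and the constant $N$ may be very large. They do not describe typical data. The optimal threshold for $m\lesssim n^2$ and the optimality of the iteration count (7) are not settled here.

## Appendix A. Spectral Bounds

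**Lemma 1.** *Let $S\succeq0$ have trace $n$. For $r\in\{0,1\}$,*

$$\|A^{-1}\|\le\kappa,\qquad0\le\rho_r\le1,\qquad\rho_r\|A^{-1}\|\le K_r .$$

*Proof.* Let $q_s$ and $\lambda_s=\alpha+q_s$ be the eigenvalues of $S$ and $A$, and let $\lambda=\min_s\lambda_s$. Then $\alpha\le\lambda\le1$. Put $\varphi(x)=x-1-\log x\ge0$. Since $\sum_s\log\lambda_s=0$,

$$\sum_s\varphi(\lambda_s)=n\alpha\le n\lambda,\qquad\sum_s\varphi(1/\lambda_s)=T-n.\tag{9}$$

Thus $\varphi(\lambda)/\lambda\le n$. With $x=1/\lambda$, this reads $x\log x-x+1\le n$, so $1/\lambda\le\kappa$.

For $b=\epsilon^2\alpha$, we have

$$\frac1{b+q_s}-\frac1{b+1}=\frac{1-q_s}{(b+1)^2}+\frac{(1-q_s)^2}{(b+1)^2(b+q_s)}.$$

The first terms on the right sum to zero. Using $b+q_s\ge\epsilon^2\lambda_s$, we obtain

$$0\le T\rho_1\le\sum_s\frac{(1+\alpha-\lambda_s)^2}{\lambda_s}=(1+\alpha)\big((1+\alpha)T-n\big).\tag{10}$$

Also $\rho_1\le\rho_0\le1$, because $\epsilon^2B^{-1}\preceq A^{-1}$. It remains to prove $\rho_1/\lambda\le3+\kappa^2/(n+\kappa)$. If $\lambda=1$, then $S=I$ and $\rho_1=0$, so assume $\lambda<1$.

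Put $R=\varphi(1/\lambda)/\varphi(\lambda)$ and $h(x)=R\varphi(x)-\varphi(1/x)$. Then $h(\lambda)=h(1)=0$ and $h'(x)=(x-1)(Rx-1)/x^2$. Rolle's theorem gives $\lambda<1/R<1$, and the sign of $h'$ shows that $h\ge0$ on $[\lambda,\infty)$. Since $\lambda\varphi(1/\lambda)=1-\lambda+\lambda\log\lambda\le1$, (9) yields

$$T-n\le Rn\lambda\le n/\varphi(\lambda).$$

Equivalently, $1-n/T\le1/(1+\varphi(\lambda))$. Substituting into (10) gives

$$\frac{\rho_1}\lambda\le\frac{1+\lambda}\lambda\Big(\lambda+\frac1{1+\varphi(\lambda)}\Big)\le3+\frac1{\lambda(1+\varphi(\lambda))}.$$

The function $x(1+\varphi(x))$ has derivative $x+\varphi(x)>0$ and equals $(n+\kappa)/\kappa^2$ at $x=1/\kappa$. The claim follows from $\lambda\ge1/\kappa$. ∎

## Appendix B. Proof of Proposition 1

Differentiate along $x\mapsto\operatorname{Geo}(Z,x\xi)$. Fix $j\in\{0,\dots,k\}$ and write $S=S_j=YY^{\rm T}$, where $Y=\sqrt{n/m_j}\,Z_j$. The speed $v=v_j=\|Y'\|_F$ is constant. By (1),

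$$f_r'=\operatorname{tr}(B^{-1}S')+\rho_rT\alpha'=\operatorname{tr}(H_rS').$$

Combining these with the weights in $F_r$ gives $F_r'(0)=\sum_i\langle\tilde g_i^{(r)},\xi_i\rangle$.

Differentiating $\log\det A=0$ twice gives $T\alpha''=\|A^{-1/2}A'A^{-1/2}\|_F^2-\operatorname{tr}(A^{-1}S'')$. Therefore

$$f_r''=\operatorname{tr}(H_rS'')+\rho_r\|A^{-1/2}A'A^{-1/2}\|_F^2-\|B^{-1/2}B'B^{-1/2}\|_F^2+rn\Big(\frac{\epsilon^2\alpha'}{1+\epsilon^2\alpha}\Big)^2.\tag{11}$$

Since $z_i''=-\|\xi_i\|^2z_i$, the matrix $S''$ is a difference of two positive semidefinite matrices of trace $2v^2$. Lemma 1 gives $0\preceq H_r\preceq B^{-1}\preceq\kappa\epsilon^{-2}I$. Hence the first term of (11) has absolute value at most $2\kappa v^2/\epsilon^2$.

Next, $\|A^{-1}Y\|_F^2=\operatorname{tr}(A^{-2}S)\le T$, so $|\alpha'|\le2v/\sqrt T$. The last term of (11) is thus at most $4v^2$. We also have $\|A^{-1/2}Y\|\le1$, $\|B^{-1/2}Y\|\le1$ and $\epsilon^2\|B^{-1}\|_F\le\|A^{-1}\|_F\le\sqrt{\kappa T}$. It follows that

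$$\|A^{-1/2}A'A^{-1/2}\|_F\le|\alpha'|\,\|A^{-1}\|_F+2\|A^{-1/2}Y'\|_F\le4\sqrt\kappa\,v,$$

and likewise $\|B^{-1/2}B'B^{-1/2}\|_F\le4\sqrt\kappa\,v/\epsilon$. Altogether,

$$-18\kappa v^2/\epsilon^2\le f_r''\le22\kappa v^2/\epsilon^2 .$$

Because $\sum_{j\ge1}\frac{m_j}mv_j^2=v_0^2=\frac nm\|\xi\|_F^2$, we get $F_r''\ge-L\|\xi\|_F^2$. Taylor's formula proves (5).

For (6), let sample $i$ be in class $j$. For $a\in\{0,j\}$, suppose that $0\preceq X_a\preceq B_a^{-1}$ and $\|X_a\|\le K$. Then $\|X_0-X_j\|\le K$. Moreover, $B_a\succeq\frac nmz_iz_i^{\rm T}$ implies $\|X_az_i\|^2\le Kz_i^{\rm T}B_a^{-1}z_i\le Km/n$. These two estimates give

$$\frac nm\|(X_0-X_j)z_i\|\le\chi(nK/m).$$

Apply this with $X_a=\rho_r(S_a)A_a^{-1}$ and $K=K_r$, and then with $X_a=B_a^{-1}$ and $K=\kappa/\epsilon^2$. ∎

## Appendix C. Mirrored Inputs and Proof of Proposition 2

All our examples have two classes. They consist of coordinate vectors together with class-1 *mirrored pairs*

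$$z^\pm=\pm\sin\phi\;e_s+\cos\phi\;e_2,\qquad s\in\{1,3\}.$$

Every $S_j$ is then diagonal, so the coordinate vectors are never active. Put $d_s=1/(B_0)_{ss}-1/(B_1)_{ss}$. For either member of a pair, (2) gives

$$g_{\rm T}=\frac nm(d_s-d_2)\sin\phi\cos\phi\;\partial_\phi z^\pm .\tag{12}$$

The two members have the same activity and the same step angle. Each iteration therefore preserves this form and changes only the angles $\phi$.

*Proof of Proposition 2.* Asymptotic notation refers to $n\to\infty$ and $m/n^2\to\infty$. Put $\eta=(\log n)/n$ and $m_1=\lfloor m/2\rfloor$. Spread class 1 as evenly as possible over $e_2,\dots,e_n$, and class 2 over $e_1,\dots,e_n$. Replace two class-1 copies of $e_2$ by a mirrored pair with $s=1$.

Uniformly in $\phi$, we have $(S_1)_{11}=o(1/n)$ and $(S_1)_{ss}=1+O(1/n)$ for $s\ge2$. Hence

$$\log\det(2\eta I+S_1)\ge\log(2\eta)+2\log n-O(1)>0,$$

so $\alpha_1<2\eta$ and $(B_1)_{11}\le(2+o(1))\epsilon^2\eta$. The entries $(B_0)_{11}$, $(B_0)_{22}$ and $(B_1)_{22}$ are at least $1/2-o(1)$. Thus $d_2-d_1\ge1/(3\epsilon^2\eta)$ for large $N$.

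The step angle $\theta(\phi)$ in (3) is continuous on $(0,\pi/2)$. By the intermediate value theorem, $\theta(\phi)=2\phi$ for some $\phi\in[\arctan t_0,\bar\theta]$. Since $t_0\le\tan\phi\le1$, we have $\sin\phi\cos\phi\ge t_0/2$. By (12),

$$\|g_{\rm T}\|\ge\frac{n^2t_0}{6m\epsilon^2\log n}>\tau .$$

The iteration sends $\phi$ to $-\phi$, so the two samples exchange positions forever. ∎

## Appendix D. A Planar Recurrence That Never Stops

The next lemma uses a return map, a classical tool for relay feedback systems [7]. Let $\sigma(x)=\operatorname{sgn}x$ for $|x|>1$, and $\sigma(x)=0$ otherwise.

**Lemma 2.** *Let $\delta,\omega>0$ and $G>1$ satisfy $q:=3\delta G/\omega\le1/5$. Put $\mathbf a=3\delta(G,1)$ and $\mathbf b=(-\omega,-\delta)$. There are $R,\zeta>0$ with the following property. Let $0<h\le\zeta$, and let $W_\ell=(U_\ell,V_\ell)$ be a sequence with $W_0=(3,0)$. Suppose that*

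$$\big\|W_{\ell+1}-W_\ell-h\big(\sigma(U_\ell)\mathbf a+\sigma(V_\ell)\mathbf b\big)\big\|\le h\zeta\tag{13}$$

*whenever $W_0,\dots,W_\ell$ all have norm at most $R$. Then $\|W_\ell\|\le R$ and $W_\ell\notin[-1,1]^2$ for all $\ell$.*

*Proof.* First follow the velocity field $\sigma(U)\mathbf a+\sigma(V)\mathbf b$ exactly from $(u,1)$, where $u\in\mathcal J=[3,1+10G]$. With $v=(u-1)/(1-q)\ge2$, the path has four segments.

| Region | Velocity | Endpoint |
|---|---|---|
| $U>1,\ V>1$ | $(-\omega(1-q),\,2\delta)$ | $(1,\ 1+2\delta v/\omega)$ |
| $-1\le U\le1,\ V>1$ | $(-\omega,\,-\delta)$ | $(-1,\ 1+2\delta(v-1)/\omega)$ |
| $U<-1,\ V>1$ | $(-\omega(1+q),\,-4\delta)$ | $(-1-(1+q)(v-1)/2,\ 1)$ |
| $U<-1,\ -1\le V\le1$ | $(-3\delta G,\,-3\delta)$ | $(-P(u),\ -1)$ |

Here $P(u)=1+2G+(1+q)(v-1)/2$. Since $(1+q)/(2(1-q))\le3/4$, we have $1+2G\le P(u)\le1+9.5G$. So $P(\mathcal J)$ is a compact subset of the interior of $\mathcal J$. The initial path from $(3,0)$ has velocity $\mathbf a$ and reaches $(3+G,1)$, and $3+G$ is also interior to $\mathcal J$. Choose $R$ so that all these paths lie in the disc of radius $R-1$.

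Now suppose that the sequence has just entered the first region, at a point $(u,1+O(h))$ with $u\in\mathcal J$. All implied constants depend only on $\delta,\omega,G$. For small $\zeta$, each coordinate increment has the sign listed in the table and size at least a constant times $h$. Each region is therefore left after $O(1/h)$ steps. The accumulated error and the final overshoot are both $O(\zeta)$.

The regions are visited in the listed order. In rows 1, 3 and 4, the coordinate that does not define the exit moves away from its switching line. In row 2, we have $V-1\ge2\delta/\omega-O(\zeta)>0$.

For small $\zeta$, the sequence thus stays in the disc of radius $R$ and avoids the square. It enters $\{U<-1,V<-1\}$ at a point $(-u',-1-O(h))$ with $u'\in\mathcal J$. This last $O(h)$ is the overshoot of a single step, so errors do not build up between half-turns. The same estimates cover the initial path. Since the field is odd, the argument repeats indefinitely. ∎

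## Appendix E. A Criterion for Non-Termination

Call a two-class input *axial* if all its features are coordinate vectors. Put $p=m_1/m$, and fix scales $\eta,\Gamma>0$. For $y=(y_1,y_3)$, let $y_2=-y_1-y_3$ and $Y=\operatorname{diag}(y_1,y_2,y_3,0,\dots,0)$. For $s\le3$, define

$$u_s(y)=\frac n{m\Gamma}\,d_s\quad\text{evaluated at }(S_0+p\eta Y,\ S_1+\eta Y).$$

**Lemma 3.** *Consider a sequence of axial inputs and scales with $(S_1)_{ss}\ge\eta$ for $s\le3$ and $\eta m_1/n\to\infty$. Suppose that $u_s\to u_s^\infty$ in $C^1$ near $0$, where $u_1^\infty(0)=u_2^\infty(0)=u_3^\infty(0)\ne0$. Suppose also that the Jacobian $J$ of $(u_1^\infty-u_2^\infty,\,u_3^\infty-u_2^\infty)$ at $0$ satisfies*

$$J_{11}>J_{21}>0,\qquad J_{12}<0,\qquad J_{22}<0,\qquad15J_{11}|J_{22}|\le J_{21}|J_{12}|.\tag{14}$$

*Then, for each $\beta$, there is $c>0$ such that the following holds for all late terms of the sequence. Under (8), the algorithm fails to terminate on some input with the same dimension and labels.*

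*Proof.* Choose $\nu_1,\nu_3>0$ with $\nu_1+\nu_3=1$ and $\nu_1J_{21}=3\nu_3|J_{22}|$. By (14), the matrix $J\operatorname{diag}(\nu_1,\nu_3)$ is invertible. Its columns $\mathbf a,\mathbf b$ satisfy the hypotheses of Lemma 2 with $\delta=\nu_3|J_{22}|$, $\omega=\nu_3|J_{12}|$ and $G=J_{11}/J_{21}$. Take $R$ and $\zeta$ from that lemma.

For $s\in\{1,3\}$, let $M_s=\lfloor\nu_s\eta m_1/(2n)\rfloor$. In class 1, replace $M_s$ copies of $e_s$ and $M_s$ copies of $e_2$ by $M_s$ mirrored pairs with angle $\pi/4+x_s$. There are enough copies, since each of $e_1,e_2,e_3$ occurs at least $\eta m_1/n$ times. This produces the perturbation

$$y_s=\frac{nM_s}{\eta m_1}\sin2x_s,\qquad\text{where }\frac{nM_s}{\eta m_1}\to\frac{\nu_s}2 .$$

Put $\gamma_s(x)=\frac12\cos(2x_s)(u_s-u_2)$. By (12), one iteration is exactly

$$x_s\leftarrow x_s+\theta_s\,\sigma\big(\Gamma\gamma_s(x)/\tau\big),\qquad s\in\{1,3\}.$$

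The maps $\gamma=(\gamma_1,\gamma_3)$ converge in $C^1$ near $0$. Their limit vanishes at $0$ and has derivative $\frac12[\mathbf a,\mathbf b]$ there. Since the values $u_s^\infty(0)$ are equal and nonzero, the cosine in (3) is close to $1$ for small $x$ and late terms.

Given $\zeta'>0$, we can therefore fix $r_0>0$ such that, for late terms, small $t_0$ and $\|x\|\le r_0$,

$$\big\|D\gamma(x)-\tfrac12[\mathbf a,\mathbf b]\big\|\le\zeta',\qquad\Big|\frac{\theta_s}{2t_0}-1\Big|\le\zeta'.\tag{15}$$

For small $\zeta'$, the map $\gamma$ is injective on this disc. By the quantitative inverse function theorem and $\gamma(0)\to0$, the image of $\{\|x\|\le r_0/2\}$ contains a disc of fixed radius $r_1$ about the origin for all late terms.

Take $c\le\min\{\zeta,r_1/R\}$. Since (8) implies $t_0\le c^2$, we may decrease $c$ so that (15) applies and each step has length at most $r_0/2$. Put $W_\ell=\Gamma\gamma(x^{(\ell)})/\tau$ and $h=t_0\Gamma/\tau\le\zeta$. Choose $x^{(0)}$ in the smaller disc with $W_0=(3,0)$.

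If $\|x^{(\ell)}\|\le r_0$ and $\|W_\ell\|\le R$, then $\|\gamma(x^{(\ell)})\|\le r_1$, so injectivity gives $\|x^{(\ell)}\|\le r_0/2$. The next step therefore stays in the disc of radius $r_0$. Integrating $D\gamma$ along this step and using (15) gives (13), provided $\zeta'$ was chosen small enough in terms of $\zeta,\mathbf a,\mathbf b$. By Lemma 2, $W_\ell$ never enters $[-1,1]^2$. Hence some sample is active at every iteration. ∎

## Appendix F. Proof of Proposition 3

We build axial inputs by rounding. Let $\hat S_0,\hat S_1$ be nonnegative diagonal matrices of trace $n$ with

$$\hat S_0-p\hat S_1\succeq(2n/m)I.\tag{16}$$

Round each $m_j(\hat S_j)_{ss}/n$ up or down to an integer $N_{j,s}$, keeping the sum over $s$ equal to $m_j$. By (16), $N_{0,s}\ge N_{1,s}$. Place $N_{1,s}$ copies of $e_s$ in class 1 and $N_{0,s}-N_{1,s}$ copies in class 2. By (1), for $j\in\{0,1\}$,

$$|\alpha_j-\alpha(\hat S_j)|\le\|S_j-\hat S_j\|\le n/m_j.\tag{17}$$

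### F.1. Setting (a)

It suffices to verify Lemma 3 along an arbitrary sequence with $n\to\infty$ and $m/n^2\to\infty$. Indeed, if (a) failed for $(c,N)=(1/i,i)$ for every $i$, the failures would form such a sequence.

**The inputs.** Put $\Lambda=\log n$, $\eta=\Lambda/n$ and $(w_1,w_2,w_3)=(7,8,9)$. Let $\varpi,\mu>0$ be constants chosen below, and let $m_1=\lfloor(1-\varpi/\Lambda)m\rfloor$. For $s\le3$, set

$$(\hat S_0)_{ss}=\eta(w_s-4\epsilon^2)-\mu w_s^2/n,\qquad(\hat S_1)_{ss}=\eta(w_s-5\epsilon^2).$$

For $s\ge4$, set $(\hat S_j)_{ss}=\bar d_j+x_j\sqrt\eta\,\iota_s$. The numbers $\iota_s\in\{0,\pm1\}$ sum to zero, and at most one of them is zero. The constant $\bar d_j=1+O(1/n)$ makes the trace equal to $n$.

Uniformly for $x_j\in[0,3]$, the first three entries contribute $(-3+o(1))\Lambda$ to $\log\det((4+j)\eta I+\hat S_j)$. By a second-order expansion, the others contribute $(4+j-x_j^2/2+o(1))\Lambda$. The total changes sign on $[0,3]$, so we can choose $x_j$ with $\alpha(\hat S_j)=(4+j)\eta$.

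The entries of $\hat S_0-p\hat S_1$ are at least $\epsilon^2\eta-O(1/n)$ for $s\le3$, and equal $(\varpi+o(1))/\Lambda$ for $s\ge4$. Hence (16) holds, and the errors in (17) are $o(1/n)$. Moreover, $(S_1)_{ss}\ge\eta$ for $s\le3$, and $\eta m_1/n\to\infty$.

**The limit.** All estimates below are uniform for $y$ near $0$. Since $T_j\ge n$, (1) gives $\alpha_j(y)-\alpha_j(0)=O(1/n)$. Hence $T_j/n\to1$ and, for $s\le3$,

$$(B_j)_{ss}/\eta\to w_s+y_s,\qquad(A_j)_{ss}/\eta\to w_s+y_s+(4+j)(1-\epsilon^2),$$

both in $C^1$. Substitute these limits into (1). The function $n\big[(\alpha_1-\alpha_0)(y)-(\alpha_1-\alpha_0)(0)\big]$ then converges in $C^1$ to

$$\Delta(y)=\sum_{s=1}^3\int_0^{y_s}\psi(w_s+x)\,dx,\qquad\psi(w)=\frac1{w+4(1-\epsilon^2)}-\frac1{w+5(1-\epsilon^2)}.$$

We have $u_s=n\eta^2(B_1-B_0)_{ss}/\big((B_0)_{ss}(B_1)_{ss}\big)$ and $n\eta(1-p)\to\varpi$. Therefore, in $C^1$,

$$u_s\to u_s^\infty(y)=\frac{\mu w_s^2+\varpi y_s+\epsilon^2\Delta(y)}{(w_s+y_s)^2}.$$

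In particular, $u_s^\infty(0)=\mu$ for $s\le3$.

**The Jacobian.** Put $D_s=(\varpi-2\mu w_s)/w_s^2$ and $Q_{ss'}=\epsilon^2(w_s^{-2}-w_2^{-2})(\psi(w_{s'})-\psi(w_2))$. Differentiation gives

$$J=\begin{pmatrix}D_1+D_2+Q_{11}&D_2+Q_{13}\\D_2+Q_{31}&D_2+D_3+Q_{33}\end{pmatrix}.\tag{18}$$

Both $\psi(w)$ and $w^{-2}$ decrease, so $Q_{11},Q_{33}>0$. The ratio of their derivatives is

$$\int_{4(1-\epsilon^2)}^{5(1-\epsilon^2)}\Big(\frac w{w+x}\Big)^3dx,$$

which is strictly increasing in $w$. Cauchy's mean value theorem on $[7,8]$ and $[8,9]$ therefore gives $Q_{13}<Q_{31}<0$.

For $\vartheta>0$, choose $\varpi$ and $\mu$ to solve

$$D_2=-\tfrac12(Q_{13}+Q_{31}),\qquad D_3=-D_2-Q_{33}-\vartheta .$$

The affine function $\varpi-2\mu w$ is positive at $8$ and negative at $9$. Hence $\mu$, $\varpi$ and $D_1$ are positive. Furthermore,

$$J_{11}>D_2>J_{21}=-J_{12}=\tfrac12(Q_{31}-Q_{13})>0,\qquad J_{22}=-\vartheta .$$

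Since $J_{11}$ stays bounded as $\vartheta\to0$, a small $\vartheta$ depending only on $\epsilon$ gives (14). This proves (a).

### F.2. Setting (b)

Placing $n'$ copies of an input in orthogonal coordinate blocks, with the same labels, leaves $n/m$ and every $\alpha_j$ unchanged. Each block then follows the original orbit. We may thus assume $n=32$. Let $m\to\infty$ with $m_1=\lfloor0.81m\rfloor$, $\eta=10^{-3}$ and $\Gamma=n/m$.

**The inputs.** For $(\vartheta,\mu)$ near $(0,1/3)$, define $b_{j,s}$ by

$$(b_{1,1}^{-1},b_{1,2}^{-1},b_{1,3}^{-1})=(45,\,3+\vartheta,\,3-\vartheta),\qquad b_{0,s}^{-1}=b_{1,s}^{-1}+\mu .$$

Put $n_0=29$ and $n_1=24$. Let $\hat\alpha_j$ be the root of

$$\Phi_j(\alpha)=\sum_{s\le3}\log(b_{j,s}+0.91\alpha)+n_j\log\Big(\alpha+\frac{32-\sum_sb_{j,s}+0.27\alpha}{n_j}\Big)+(29-n_j)\log\alpha .$$

Since $\Phi_j'>0$, this root depends smoothly on $(\vartheta,\mu)$. Let the first three entries of $\hat S_j$ be $b_{j,s}-0.09\hat\alpha_j$. Let the next $n_j$ entries be equal and make the trace $32$, and let any remaining entries be zero.

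Then $\alpha(\hat S_j)=\hat\alpha_j$. At these matrices, $(B_j)_{ss}=b_{j,s}$ and $(A_j)_{ss}=a_{j,s}:=b_{j,s}+0.91\hat\alpha_j$ for $s\le3$. In particular, $d_1=d_2=d_3=\mu$.

At $(\vartheta,\mu)=(0,1/3)$, direct evaluation gives

$$\Phi_0(0.075)<-0.15,\quad\Phi_0(0.08)>0.04,\quad\Phi_1(0.22)<-0.16,\quad\Phi_1(0.23)>0.28 .$$

So $0.075<\hat\alpha_0<0.08$ and $0.22<\hat\alpha_1<0.23$. Consequently,

$$a_{0,1}>0.09,\quad a_{0,2}<0.373,\quad32\le T_0<42,\qquad a_{1,1}>0.222,\quad a_{1,2}>0.533,\quad T_1>45.\tag{19}$$

For $s=1$, $s\in\{2,3\}$ and $s\ge4$, the entries of $\hat S_0$ exceed $0.014$, $0.29$ and $1.08$, respectively. Those of $0.81\hat S_1$ are below $0.003$, $0.27$ and $1.06$. Also $(\hat S_1)_{ss}>0.0015$ for $s\le3$. These inequalities persist near $(0,1/3)$, so (16) and the size conditions of Lemma 3 hold for large $m$. By (17) and smoothness of $\alpha$, the functions $u_s$ converge in $C^1$.

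**The Jacobian.** Condition (14) is invariant under positive scaling, so we drop the common factor $\eta$. Put $k_0=0.0729/T_0$ and $k_1=0.09/T_1$. By (1), $J$ has the form (18) with

$$D_s=b_{1,s}^{-2}-0.81\,b_{0,s}^{-2},\qquad Q_{ss'}=\sum_{j=0}^1(-1)^jk_j\big(b_{j,s}^{-2}-b_{j,2}^{-2}\big)\big(a_{j,s'}^{-1}-a_{j,2}^{-1}\big).$$

The entry $J_{22}$ is even in $\vartheta$ and equals $2(9-0.81(3+\mu)^2)$ at $\vartheta=0$. By the implicit function theorem, we can choose $\mu=1/3+O(\vartheta^2)$ with $J_{22}=-\vartheta^3$. Then $D_2=0.6\vartheta+O(\vartheta^2)$. As $\vartheta\downarrow0$, (19) gives

$$\frac{J_{12}}{2\vartheta}\to0.3-2044\,k_0\Big(\frac{0.3}{a_{0,2}}\Big)^2+2016\,k_1\Big(\frac1{3a_{1,2}}\Big)^2<0.3-2.29+1.58<0,$$

$$\frac{J_{21}}{2\vartheta}\to0.3-\frac{20}3k_0\big(a_{0,1}^{-1}-a_{0,2}^{-1}\big)+6k_1\big(a_{1,1}^{-1}-a_{1,2}^{-1}\big)>0.3-0.17>0,$$

$$J_{11}\to360.36+2044\,k_0\big(a_{0,1}^{-1}-a_{0,2}^{-1}\big)-2016\,k_1\big(a_{1,1}^{-1}-a_{1,2}^{-1}\big)>340 .$$

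Thus $J_{21}|J_{12}|$ has order $\vartheta^2$, while $J_{11}|J_{22}|$ has order $\vartheta^3$. Condition (14) holds for a small fixed $\vartheta>0$, and Lemma 3 proves (b). ∎
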